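# The Exponent of Dynamic Programming for Universal Shortest Paths with Spaced Weights

Claude

*Autonomous unpublished manuscript*

**Abstract** In the universal shortest path problem (Univ-SPP) of Turner and Hamacher, the $i^{th}$-largest edge cost of a path is multiplied by a weight $\lambda_i$. We consider non-negative costs and a fixed, non-negative, eventually constant weight sequence which decreases at $q\ge1$ positions. Enumerating thresholds solves this problem in about $m^{q+1}$ steps on a digraph with $m$ edges. We give an algorithm with exponent $\max\{q,(q+3)/2\}$, that is, $2,\frac52,3,4,5,\dots$ for $q=1,2,3,4,5,\dots$. If the weights are spaced, meaning that each decrease follows at least $16q+13$ equal weights, we prove without any complexity assumption that no dynamic program has a smaller exponent. Here a dynamic program is a computation without branching which may depend on the graph and on the order of its costs. It uses either minima and sums of linearly modified costs, or arbitrary continuous non-decreasing binary operations. If the weights may depend on the graph and change value a fixed number $p\ge1$ of times, the worst-case exponent for programs of the first kind on acyclic digraphs is exactly $p+1$.

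## 1 Introduction

On an acyclic digraph with $m$ edges, dynamic programming solves the sum shortest path problem (sum-SPP) with $O(m)$ additions and minima. Turner and Hamacher [16] introduced the more general universal shortest path problem (Univ-SPP), in which the costs along a path are sorted and then multiplied by weights $\lambda_1,\lambda_2,\dots$. It contains the sum, bottleneck, $k$-max and $k$-sum objectives. They showed that subpaths of optimal paths need not be optimal. They also identified special cases which reduce to a sum-SPP with modified costs in an expanded graph. We ask how much work dynamic programming needs when no assumption is made on the order of the costs along a path.

Earlier exact algorithms guess a cost threshold for each position at which the weights decrease. For the $k$-sum objective this goes back to Punnen and Aneja [12], see also Garfinkel et al. [7]. Puerto et al. [11] extend the approach to non-increasing weights, and Turner [15] treats further objectives by resource constrained shortest paths. For fixed weights with $q$ decreases, threshold enumeration leads to $O(m^q)$ shortest path computations, and we know of no better exponent than $q+1$ in general. Much of the later work concerns approximation (see e.g. Chakrabarty and Swamy [3] and Chen et al. [4]).

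Saha et al. [13] gave a quadratic lower bound for the related problem of maintaining a shortest path under edge insertions. It assumes the minimum-weight clique hypothesis, which has since been refuted by Alman and Vassilevska Williams [1]. We therefore look for unconditional bounds in explicit models of dynamic programming, in the tradition of Schnorr [14] and Jerrum and Snir [9] (see Jukna [10]).

In this paper, we show that for fixed weights the relevant exponent is

$$\alpha(q):=\max\left\{q,\ \frac{q+3}{2}\right\}.$$

Section 2 defines the weights and two models of dynamic programs. In Section 3, we attain the exponent $\alpha(q)$ on arbitrary digraphs for all fixed, non-negative, eventually constant weights with $q\ge1$. Up to logarithms, this saves a factor $\sqrt m$ for $q=2$ and a factor $m$ for every $q\ge3$. In Section 4, we prove the matching lower bound in both models for every spaced weight sequence, already on layered graphs. Section 5 gives tight bounds in the first model when the positions of the weight changes grow with the graph. Section 6 lists the remaining questions.

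## 2 Universal Weights and Dynamic Programs

Let $G=(V,E)$ be a digraph with $m$ edges, no isolated nodes, costs $c(e)\ge0$, and a sink $t$ which is reachable from the source $s\neq t$. For an $(s,t)$-walk $W$, let $c_{(i)}(W)$ be its $i^{th}$-largest edge cost, counted with multiplicity. We set $c_{(i)}(W):=0$ if $W$ has fewer than $i$ edges. The problem, called Univ-SPP$(|E|)$ in [16], is to compute

$$\operatorname{opt}_\lambda(c):=\min_{P}f_\lambda(P),\qquad f_\lambda(P):=\sum_{i\ge1}\lambda_i\,c_{(i)}(P),$$

where $P$ ranges over all $(s,t)$-paths. Throughout, the sequence $\lambda$ is non-negative and eventually constant. Deleting a cycle increases no $c_{(i)}$, so every $(s,t)$-walk $W$ satisfies $f_\lambda(W)\ge\operatorname{opt}_\lambda(c)$ (compare [16, Lemma 4]).

**Definition 1.** A **run** of $\lambda$ is a maximal interval of positions with equal weights. We denote the values of the runs by $\mu_1,\dots,\mu_{p+1}$ and the lengths of the $p$ finite runs by $k_1,\dots,k_p$. A **descent** is a position $d$ with $\lambda_d>\lambda_{d+1}$, and the descents are $d_1<\dots<d_q$. The sequence is **spaced** if $q\ge1$ and every run which ends in a descent has length at least $L:=16q+13$.

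We allow a dynamic program to know the order of the costs in advance, so that sorting is free.

**Definition 2.** Fix $G$, $\lambda$ and a numbering $e_1,\dots,e_m$ of the edges, and let

$$\mathscr C:=\{c: c(e_1)\ge\dots\ge c(e_m)\ge0\}.$$

A **program** is a finite sequence of real functions of $c$. Each is either an **input** or a **step**, which applies a binary operation to two earlier functions. The program is **correct** if its last function equals $\operatorname{opt}_\lambda$ on $\mathscr C$.

a) In a **(min,+)-program**, the inputs are arbitrary affine functions of $c$. The operations are $\min\{u,v\}$ and $\beta u+\beta'v$ with constants $\beta,\beta'>0$.

b) In a **monotone program**, the inputs are the costs $c(e)$ and constants. Every continuous function $\mathbb R^2\to\mathbb R$ which is non-decreasing in both arguments is an admissible operation.

The first model contains the Bellman-Ford and Floyd-Warshall recursions on any auxiliary graph with linearly modified costs, and hence the reductions in [16, Theorems 5 and 6]. It also contains the threshold method, since $\max\{c(e)-c(e'),0\}$ is linear on $\mathscr C$. The second model allows sums, minima and maxima to be mixed with each other and with non-linear operations. In both models the work of constructing the program is not counted, and there is no branching on computed values.

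Table 1 summarizes Sections 3 and 4. In these sections $\lambda$ is fixed, and hidden constants may depend on it.

**Table 1** Exponent of $m$ for fixed spaced weights on acyclic digraphs

| Number of descents | 1 | 2 | 3 | $q\ge4$ |
|---|---|---|---|---|
| Threshold enumeration | 2 | 3 | 4 | $q+1$ |
| Upper bound (Theorem 1) | 2 | 5/2 | 3 | $q$ |
| Lower bound in both models (Theorem 2) | 2 | 5/2 | 3 | $q$ |

## 3 Fixed Universal Weights: Upper Bound

We attach a path of $k_1+\dots+k_p$ edges of cost 0 in front of the source. This changes no objective value and ensures that every $(s,t)$-path fills all finite runs. Let $e_1,\dots,e_m$ be the edges of the resulting graph in non-increasing order of cost. Let $h_j$ be the number of the run which ends in descent $d_j$.

**Definition 3.** The **expanded graph** $G'$ has nodes $(v,\sigma)$ with $v\in V$ and $\sigma\in\prod_{h=1}^p\{0,\dots,k_h\}$. For an edge $e=(u,v)$, a **copy with label $h$** has length $\mu_hc(e)$ and leads from $(u,\sigma)$ to $(v,\sigma')$. Here $\sigma'=\sigma$ if $h=p+1$. If $h\le p$, then $\sigma'$ arises by increasing $\sigma_h<k_h$ by one. The graph $G'$ contains all these copies, and its source and sink are $s'=(s,0)$ and $t'=(t,(k_1,\dots,k_p))$.

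For $\theta\in\mathbb N^q$, a copy of $e_i$ with label $h$ is **open** if, for all $j=1,\dots,q$,

$$i\le\theta_j\ \text{ in case } h\le h_j,\qquad i\ge\theta_j\ \text{ in case } h>h_j .$$

We write $\operatorname{dist}(\theta)$ for the length of a shortest $(s',t')$-path of open edges.

**Lemma 1.** *We have $\operatorname{dist}(\theta)\ge\operatorname{opt}_\lambda(c)$ for all $\theta$, with equality for some $\theta\in\{1,\dots,m\}^q$.*

*Proof.* An open $(s',t')$-path gives an $(s,t)$-walk $W$ in which exactly $k_h$ edge occurrences have label $h$, for each $h\le p$. List the occurrences by increasing label, and let $\gamma_1,\gamma_2,\dots$ be their costs. The open path has length $\sum_i\lambda_i\gamma_i$.

Openness implies $\gamma_i\ge\gamma_{i'}$ whenever $i\le d_j<i'$. The list can therefore be sorted non-increasingly by permuting within the $q+1$ intervals into which the descents cut it. On each interval $\lambda$ is non-decreasing, so by the rearrangement inequality sorting does not increase the sum. Hence the length is at least $f_\lambda(W)\ge\operatorname{opt}_\lambda(c)$.

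Conversely, rank the edges of an optimal path $P$ by their indices, and label each edge with the run containing its rank. Let $\theta_j$ be the index of the edge of rank $d_j$. This gives an open path of length $f_\lambda(P)$. $\square$

Nearby vectors $\theta$ open almost the same edges. We exploit this by compressing the part of $G'$ which does not change. The idea is familiar from offline dynamic graph algorithms (Eppstein [6], Chen et al. [5]). Here the time axis is replaced by a $q$-dimensional grid.

**Theorem 1.** *Let $\lambda$ be fixed, with $q\ge1$ descents.*

*a) On arbitrary digraphs, Univ-SPP can be solved in time $O(m^q+m^{(q+3)/2}\log m)$, where arithmetic operations and comparisons take unit time.*

*b) For every acyclic digraph and every numbering of its edges, both models have a correct program with $O(m^{\alpha(q)})$ steps if $q\ne3$, and with $O(m^3\log m)$ steps if $q=3$.*

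*Proof.* Let $M$ be the power of two with $m\le M<2m$. We compute $\operatorname{dist}(\theta)$ for all $\theta\in\{1,\dots,M\}^q$. For a power of two $r\le M$, cut $\{1,\dots,M\}$ into intervals of length $r$. A *box* of side $r$ is a product of $q$ such intervals.

A copy of $e_i$ is *critical* for a box $B$ if $i$ lies in one of the $q$ intervals of $B$. There are $O(r)$ critical edges. Every other edge is open either for all $\theta\in B$ or for none. Let $H(B)$ be the subgraph of non-critical open edges, and let $T(B)$ consist of $s'$, $t'$ and the end nodes of the critical edges. The *table* of $B$ contains the distances in $H(B)$ between all nodes of $T(B)$.

Let $B'\subseteq B$ be a box of side $r/2$. Then $T(B')\subseteq T(B)$, and $H(B')$ arises from $H(B)$ by adding some edges which are critical for $B$. A path in $H(B')$ between nodes of $T(B)$ thus splits into added edges and paths of $H(B)$ between nodes of $T(B)$. Hence the table of $B'$ is obtained by applying the Floyd-Warshall algorithm to the table of $B$ together with the added edges. This takes $O(r^3)$ steps. For a box $\{\theta\}$ of side 1, we add the open critical edges in the same way and obtain $\operatorname{dist}(\theta)$ in $O(1)$ steps.

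We start with the boxes of side $r_0=\Theta(\sqrt m)$ and compute their tables directly. This requires

$$O\big((M/r_0)^q\,r_0\big)=O\big(m^{(q+1)/2}\big)$$

single-source computations in graphs with $O(m)$ edges. The work for all smaller boxes is of order

$$\sum_{r=1,2,4,\dots,r_0}(M/r)^q\,r^3=\begin{cases}O(m^{(q+3)/2})&\text{if } q\le2,\\ O(m^3\log m)&\text{if } q=3,\\ O(m^q)&\text{if } q\ge4.\end{cases}$$

Using Dijkstra's algorithm for the single-source computations, a) follows from Lemma 1. One more computation for a best $\theta$ yields an optimal walk, from which we delete all cycles.

If $G$ is acyclic, so is $G'$, and a single-source computation takes $O(m)$ additions and minima. The whole sequence of operations then depends only on $G$, $\lambda$ and the numbering. The same is true for the set of infinite table entries, which we omit. The lengths $\mu_hc(e)$ are inputs in the first model and take $O(m)$ steps in the second. This proves b). $\square$

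## 4 Fixed Universal Weights: Lower Bound

We construct a cost vector with many optimal paths and study a program under small perturbations which preserve the order of the costs.

**Definition 4.** A **marking** for the cost vector $c$ is a set $U\subseteq E$ such that every $e\in U$ has the following two properties.

a) The cost $c(e)$ is positive and differs from the cost of every other edge.

b) There is a number $\omega_e>0$ such that $e$ receives weight $\omega_e$ in every optimal path containing $e$.

The **family** of the marking is $\mathscr X:=\{P\cap U: P\text{ is optimal for }c\}$. It is **separated** if no member is contained in the union of two members different from it.

Given a marking, number the edges by non-increasing cost. For $w\in\mathbb R^U$, let $c^w$ arise from $c$ by adding $w_e/\omega_e$ to $c(e)$ for all $e\in U$. If $w$ is close to 0, then $c^w\in\mathscr C$ and no new path becomes optimal. Hence

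$$\operatorname{opt}_\lambda(c^w)=\operatorname{opt}_\lambda(c)+\min_{X\in\mathscr X}\sum_{e\in X}w_e. \tag{1}$$

The next two lemmas refer to this numbering. The first is a polyhedral form of Schnorr's bound for separated sets [14]. Related arguments with Newton polytopes are due to Hrubeš and Yehudayoff [8]. We give a proof which allows arbitrary affine inputs.

**Lemma 2.** *If the family $\mathscr X$ of a marking is separated and $|\mathscr X|\ge2$, every correct (min,+)-program has at least $|\mathscr X|/2$ minimum steps.*

*Proof.* For each function $g$ of the program there is a polytope $Q_g\subseteq\mathbb R^U$ such that

$$g(c^w)=g(c)+\min_{u\in Q_g}u\cdot w$$

for $w$ close to 0. For an input, $Q_g$ is a point. For $g=\beta g'+\beta'g''$, it is $\beta Q_{g'}+\beta'Q_{g''}$. For a minimum step, it is the convex hull of the polytopes of those operands which attain the minimum at $c$. By (1), the polytope of the last function is $Q=\operatorname{conv}\{\chi_X:X\in\mathscr X\}$, where $\chi_X$ is the incidence vector of $X$.

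For each $X\in\mathscr X$, choose a generic linear function which is minimized over $Q$ at the vertex $\chi_X$. Let $u_g(X)$ be its unique minimizer over $Q_g$. At each minimum step $g$, let $X$ *select* one operand $g'$ with $Q_{g'}\subseteq Q_g$ and $u_{g'}(X)=u_g(X)$. We say that $X$ *uses* the last function, both operands of every sum it uses, and the selected operand of every minimum it uses.

If $X$ uses $g$, there is a $\rho>0$ with

$$\chi_X+\rho\,\big(Q_g-u_g(X)\big)\subseteq Q. \tag{2}$$

Indeed, this holds for the last function with $\rho=1$. It passes to a selected operand with the same $\rho$, and to the operands of a sum with $\rho\beta$ and $\rho\beta'$.

Suppose that $X\ne Y$ both use $g$, and put $v:=u_g(Y)-u_g(X)$. By (2), the points $\chi_X+\rho v$ and $\chi_Y-\rho'v$ lie in $Q$ for some $\rho,\rho'>0$. Both are non-negative, so $v$ vanishes outside $X\cup Y$. Thus $\chi_X+\rho v$ is a convex combination of incidence vectors of members contained in $X\cup Y$. These members are $X$ and $Y$, and we conclude that

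$$u_g(Y)-u_g(X)\ \text{ is a multiple of }\ \chi_Y-\chi_X. \tag{3}$$

Call $g$ *active* if $u_g$ is not constant on the users of $g$. In this case $u_g$ is even injective on them. Otherwise there would be users $X\ne Y$ and $Z$ with $u_g(X)=u_g(Y)\ne u_g(Z)$. By (3), the three distinct 0-1 vectors $\chi_X,\chi_Y,\chi_Z$ would then be collinear, which is impossible.

The last function is active. For $X\in\mathscr X$, let $g$ be the first active function used by $X$. It is not an input. It is not a sum either, since an active sum has an active operand. So $g$ is a minimum, and the operand $g'$ selected by $X$ is not active. If another user $Y$ of $g$ selected $g'$, we would have

$$u_{g'}(Y)=u_g(Y)\ne u_g(X)=u_{g'}(X),$$

and $g'$ would be active. Hence the map $X\mapsto(g,g')$ is injective. Each minimum has two operands, and the claim follows. $\square$

Passing from sums, minima and maxima to Boolean operations is a standard device (see [10]). Locally, it works for all continuous non-decreasing operations.

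**Lemma 3.** *Let $\mathscr X$ be the family of a marking $U$. If there is a correct monotone program with $S$ steps, then a circuit with at most $S$ binary AND and OR gates decides whether a given subset of $U$ contains a member of $\mathscr X$.*

*Proof.* For $\varepsilon>0$ and $w\in\{0,\varepsilon\}^U$, every function $g$ of the program satisfies $g(c^w)\ge g(c)$. Let the *bit* of $g$ be 1 if this inequality is strict, and 0 otherwise. The bit of an input $c(e)$ with $e\in U$ is $w_e/\varepsilon$, and all other inputs have bit 0.

Consider a step with operation $\varphi$ whose operands have values $u,v$ at $c$. Classify the increments $(\xi,\eta)\ge0$ into four types according to which coordinates are positive. If $\varphi(u+\xi,v+\eta)=\varphi(u,v)$ for one increment of some type, then monotonicity gives equality for all sufficiently small increments of that type. Otherwise the value increases strictly for all increments of that type.

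By continuity, all increments in the program tend to 0 with $\varepsilon$. For small $\varepsilon$, the bit of each step is therefore a function of the bits of its operands. This function is monotone because $\varphi$ is, so it is a constant, a projection, AND or OR.

By (1), the last bit is 1 exactly if the support of $w$ meets every member of $\mathscr X$. Exchanging AND with OR and the constants 0 and 1 gives the required circuit. $\square$

We now describe the family to be realized. Let $N\ge2$ and $[N]:=\{0,\dots,N-1\}$. We take variables $a_1,b_1,\dots,a_q,b_q$ with values in $[N]$. If $q=1$, we add two variables $y$ and $z$. If $q=2$, we add a single variable which has both names $y$ and $z$. In every case there are $\nu:=2\alpha(q)$ variables.

An **atom** is a pair of distinct variables together with a value for each of them. An assignment of values to all variables determines a set of $\binom\nu2$ atoms. Let $\mathscr K_N$ be the family of these $N^\nu$ sets. Its members are the edge sets of the $\nu$-cliques in a complete $\nu$-partite graph.

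In the next construction, descent $d_j$ forces distant parts of an optimal path to agree on the values of $a_j$ and $b_j$. The long block, including its shifted labels, is adapted from the 4-clique reduction of Saha et al. [13].

**Lemma 4.** *Let $\lambda$ be spaced. There is a layered graph with $O(N)$ nodes and $O(N^2)$ edges, together with costs and a marking, such that the marked edges correspond bijectively to the atoms and the family of the marking is $\mathscr K_N$.*

*Proof.* **The graph.** A *stage* is the set of edges between two consecutive layers. Unless stated otherwise, a layer has $N$ nodes labelled by $[N]$, and a stage is complete bipartite. Put $a_j^*:=b_j$ and $b_j^*:=a_j$. For each pair $\{x,x'\}$ of the first $2q$ variables, we build a *short block* with four layers named

$$x^*\Rightarrow x\rightarrow x'\Rightarrow (x')^*.$$

If $q\le2$, we also build one *long block* with ten layers named

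$$a_1\Rightarrow b_1\rightarrow y\rightsquigarrow y+a_1\rightsquigarrow y\rightarrow z\rightsquigarrow z+a_q\rightsquigarrow z\rightarrow b_q\Rightarrow a_q .$$

The layers $y+a_1$ and $z+a_q$ are *wide* and have labels $0,\dots,2N-2$. The arrows denote three kinds of stages, all directed from left to right.

- A stage $\Rightarrow$ joins two layers named $a_j$ and $b_j$ and is a *fine gate of colour $j$*. Its edge between label $a$ of layer $a_j$ and label $b$ of layer $b_j$ *reads* the values $a$ and $b$.
- A stage $\rightsquigarrow$ is a *coarse gate*. The first two have colour 1 and the last two have colour $q$. For all $i,a\in[N]$, it has an edge between label $i$ of its narrow layer and label $i+a$ of its wide layer. This edge *reads* the value $a$, and there are no other edges.
- A stage $\rightarrow$ is *plain*. For $q=2$, the plain stage $y\rightarrow z$ joins equal labels only.

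We mark the edges of the complete plain stages and of the two coarse gates entering wide layers. A marked plain edge corresponds to the atom given by its two labels. A marked gate edge from $i$ to $i+a$ corresponds to the atom $(y=i,\,a_1=a)$ or $(z=i,\,a_q=a)$, respectively. Every atom occurs exactly once.

We place the blocks in series between $s$ and $t$, joined by unmarked complete stages. Then we split each node other than $s$ and $t$ into two nodes joined by a *node edge*. Before splitting there are at most $4q(2q-1)+11$ stages. Afterwards there are at most $8q(2q-1)+21\le qL$. All colours have equally many gates, so the other stages can be coloured such that colour $j$ has $L_j\le L$ stages in total.

Finally, put $d_0:=-1$. In front of the source we attach a path which contains, for each $j$, exactly $d_j-d_{j-1}-L_j$ uncoloured *fillers for $j$*. These numbers are non-negative because $\lambda$ is spaced.

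**The costs.** Let $A:=5NL$. Each edge receives an *offset* $o(e)$:

- An edge of a fine gate reading $a$ and $b$ has offset $Aa+b$.
- In the $h^{th}$ coarse gate, $h=1,\dots,4$, the edge between $i$ and $i+a$ has offset $Aa+hN+i$.
- A marked plain edge from label $i$ to label $i'$ has offset $Ni+i'$.

The offsets of the node edges are chosen below, and all other offsets are 0.

We arrange the edges in a sequence of groups. For $j=1,\dots,q$ in turn, we take one group with the fillers for $j$, then one group for each stage of colour $j$ which is not a gate, and then one group with all gates of colour $j$. The cost of an edge is its offset plus a constant belonging to its group. Once all offsets are fixed, we choose these constants so that all costs are positive and every edge costs more than all edges of later groups.

On every $(s,t)$-path $P$, the edges of colour $j$ then have ranks $d_j-L_j+2,\dots,d_j+1$. The last of them is a gate edge whose offset is the smallest among the gate edges of colour $j$ on $P$. We denote this offset by $o_j(P)$. That edge has weight $\lambda_{d_j+1}$, and all other edges of colour $j$ have weight $\lambda_{d_j}>0$. With $\delta_j:=\lambda_{d_j}-\lambda_{d_j+1}>0$ we obtain

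$$f_\lambda(P)=\text{const}+\sum_{j=1}^q\Big(\lambda_{d_j}\sum_{e\in P\text{ of colour }j}o(e)\;-\;\delta_j\,o_j(P)\Big). \tag{4}$$

Let $\bar a_j(P)$ be the mean of the values $a$ read by $P$ in all gates of colour $j$. Let $\bar b_j(P)$ be the mean of the values $b$ read in the fine gates of colour $j$. Within each stage, the values read and the offsets defined so far are affine functions of the two end labels. Their contributions to (4), to $\bar a_j$ and to $\bar b_j$ are therefore sums of terms which each depend on one node of a block.

By choosing the offsets of the node edges, we can add any such sum to (4). We choose them to cancel the other offsets in the inner sums and to add $\sum_j\delta_j(A\bar a_j+\bar b_j)$. This gives

$$f_\lambda(P)=\text{const}+\sum_{j=1}^q\delta_j\Phi_j(P),\qquad \Phi_j(P):=A\,\bar a_j(P)+\bar b_j(P)-o_j(P). \tag{5}$$

**The optimal paths.** Fix $P$ and $j$, and let $a_{\min}$ and $b_{\min}$ be the smallest values $a$ and $b$ read in colour $j$. If the values $a$ are not all equal, then $\bar a_j\ge a_{\min}+1/L$ and $o_j<Aa_{\min}+5N$. Hence

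$$\Phi_j>A/L-5N=0.$$

If they are all equal, then $o_j$ is attained only in fine gates, and $\Phi_j=\bar b_j-b_{\min}$. Thus $\Phi_j\ge0$, with equality exactly if all gates of colour $j$ read the same $a$ and all fine gates of colour $j$ read the same $b$.

Call $P$ *consistent* if equality holds for all $j$. A consistent path leaves each pair of coarse gates with the label with which it entered. Consistent paths therefore correspond bijectively to assignments, and their labels are the values indicated by the names of the layers. By (5), they are exactly the optimal paths. The marked edges of such a path are the atoms of its assignment.

It remains to check Definition 4. The offset of a marked edge is unique within its group, so its cost is unique in the graph. On an optimal path, the last-ranked edge of colour $j$ lies in a fine gate and is unmarked. Hence every marked edge of colour $j$ on such a path has weight $\lambda_{d_j}>0$. $\square$

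For monotone programs we use the following theorem of Alon and Boppana [2]. For fixed $\nu\ge3$, every circuit of binary AND and OR gates which decides whether a graph on $N$ nodes has a $\nu$-clique has $\Omega((N/\log N)^\nu)$ gates.

**Theorem 2.** *Let $\lambda$ be fixed and spaced, with $q$ descents. For every sufficiently large $m$ there is a layered graph with at most $m$ edges and $O(\sqrt m)$ nodes, and a numbering of its edges, for which*

*a) every correct (min,+)-program has $\Omega(m^{\alpha(q)})$ minimum steps, and*

*b) every correct monotone program has $\Omega\big(m^{\alpha(q)}/(\log m)^{2\alpha(q)}\big)$ steps.*

*Proof.* We apply Lemma 4 with $N=\Theta(\sqrt m)$, so that $|\mathscr K_N|=\Theta(m^{\alpha(q)})$.

Let an assignment $Z$ differ from the assignments $X$ and $Y$. Choose a variable on which $Z$ differs from $X$ and a variable on which it differs from $Y$. These variables may coincide. An atom of $Z$ which involves them belongs to neither $X$ nor $Y$. So $\mathscr K_N$ is separated, and a) follows from Lemma 2.

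For b), let $H$ be a simple undirected graph on $[N]$, and take the set of all atoms whose two values are adjacent in $H$. This set contains a member of $\mathscr K_N$ exactly if $H$ has a $\nu$-clique. The claim follows from Lemma 3 and the theorem of Alon and Boppana. $\square$

*Example 1.* The $k$-sum weights are spaced for every fixed $k\ge29$, so the quadratic threshold method of [12] is an optimal (min,+)-program on acyclic digraphs, up to a constant factor. For 45 weights equal to 2, followed by 45 weights equal to 1 and then by zeros, the optimal number of steps is $\Theta(m^{5/2})$. Some spacing assumption is necessary. The $k$-max weights have one descent, but on $\mathscr C$ their optimal value is 0 or the cost of one fixed edge, so no step is needed.

The restriction to programs cannot be dropped from Theorem 2 either. Alman and Vassilevska Williams [1] compute all distances in a digraph with $r$ nodes and polynomially bounded non-negative integer lengths in time $O(r^\gamma)$, for a constant $\gamma<3$.

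**Corollary 1.** *Let $\lambda$ be fixed and integer, with two descents, and let the costs be integers bounded by a fixed polynomial in $m$. Then Univ-SPP can be solved in time $O(m^{5/2-\varepsilon})$ for some $\varepsilon>0$.*

*Proof.* We may assume $\gamma>2$. In the proof of Theorem 1, take $r_0=\Theta(m^{1/(\gamma-1)})$. For $r>m^{1/4}$ the lengths are polynomially bounded in $r$, and we use the algorithm of [1] instead of Floyd-Warshall. The initial tables and these levels take time $O(m^{3-1/(\gamma-1)}\log m)$, where $3-1/(\gamma-1)<5/2$. The remaining levels take time $O(m^{9/4})$. $\square$

## 5 Universal Weights with Growing Runs

For fixed weights, the positions at which the weights increase do not affect the exponent. This changes if the runs grow with the graph. In this section the number $p\ge1$ of finite runs is fixed, and hidden constants depend only on $p$.

The upper bound combines the known threshold and resource techniques [11, 12, 15].

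**Lemma 5.** *Let $\lambda$ have $p$ finite runs, each of length at most $k$, and $q\ge0$ descents. For every acyclic digraph and every numbering there is a correct (min,+)-program with $O(m^{q+1}\min\{k,m\}^{p-q})$ steps.*

*Proof.* Let $K_h:=k_1+\dots+k_h$, and let $F_h(P)$ be the sum of the $K_h$ largest costs of $P$. Then

$$f_\lambda(P)=\mu_{p+1}\sum_{e\in P}c(e)+\sum_{h=1}^p(\mu_h-\mu_{h+1})F_h(P).$$

For the $q$ positive coefficients in the last sum we use

$$F_h(P)=\min_\tau\Big(K_h\tau+\sum_{e\in P}\max\{c(e)-\tau,0\}\Big),$$

where $\tau$ ranges over 0 and the edge costs. For the $p-q$ negative coefficients we use that $-F_h(P)$ is the minimum of $-\sum_{e\in S}c(e)$ over all $S\subseteq P$ with $|S|\le K_h$.

For each of the $(m+1)^q$ choices of thresholds, we obtain a sum-SPP in an acyclic graph whose nodes also record the current sizes of the $p-q$ sets $S$. This graph has $O(m\min\{k,m\}^{p-q})$ edges, and its lengths are linear on $\mathscr C$. $\square$

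**Theorem 3.** *There is a constant $C$, depending only on $p$, with the following property. Let $0\le\mu_1<\dots<\mu_{p+1}$, let $k_1=\dots=k_p=k\ge C$, and let $m\ge Ck$. Then there is a layered graph with at most $m$ edges, and a numbering, for which every correct (min,+)-program has $\Omega(mk^p)$ minimum steps.*

*Proof.* Let $D:=\sum_{l=1}^{2p+1}\sum_{h=1}^p l^{h-1}$ and $R:=\lfloor k/D\rfloor$. For $l=1,\dots,2p+1$ we build a *ladder*. It has an upper and a lower directed rail, each consisting of $R$ segments. For every $h=1,\dots,p$, an upper segment contains $l^{h-1}$ edges of *class* $h$, and a lower segment contains $l^{h-1}$ edges of class $h+1$. For $i=0,\dots,R$, *rung* $i$ leads from the upper to the lower rail after the first $i$ segments. A ladder is entered at the start of its upper rail and left at the end of its lower rail.

We join the ladders in series. A path is determined by its rungs $x\in\{0,\dots,R\}^{2p+1}$ and has $RD\le k$ rail edges. For $h\le p$, the number of its rail edges of class at most $h$ is

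$$n_h(x)=\text{const}_h+\sum_{l=1}^{2p+1}l^{h-1}x_l. \tag{6}$$

The vector $(n_1,\dots,n_p)$ takes at most $(k+1)^p$ values. Some value $(n_1^*,\dots,n_p^*)$ is therefore attained by at least

$$(R+1)^{2p+1}/(k+1)^p=\Omega(k^{p+1})$$

vectors $x$, which we call *good*.

With $n_0^*:=0$, we add in series a path with $k-(n_h^*-n_{h-1}^*)\ge0$ edges of class $h$, for each $h=1,\dots,p$. The path given by $x$ now has

$$N_h(x)=hk+n_h(x)-n_h^*$$

edges of class at most $h$. Its number of edges other than rungs is independent of $x$ and is at least $pk$.

Put $\beta_h:=(\mu_h+\mu_{h+1})/2>0$. Rung $i$ of ladder $l$ receives the cost

$$\Gamma_l-\frac{i}{\mu_{p+1}}\sum_{h=1}^p\beta_h\,l^{h-1},$$

where the constants $\Gamma_l$ make all rung costs positive and distinct. An edge of class $h$ receives the cost $\Gamma+p+1-h$, where $\Gamma$ exceeds all rung costs. Every rung then has weight $\mu_{p+1}$ on every path containing it, so the rungs form a marking. Writing $\Lambda(i):=\lambda_1+\dots+\lambda_i$ and using (6), we find that the objective value of $x$ is

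$$\text{const}+\sum_{h=1}^p\big(\Lambda(N_h(x))-\beta_hN_h(x)\big).$$

The function $\Lambda(i)-\beta_hi$ decreases strictly up to $i=hk$ and increases strictly afterwards. Hence the optimal paths are exactly the good ones.

Any $p$ columns of the Vandermonde matrix $(l^{h-1})$ are linearly independent. By (6), two distinct good vectors thus differ in at least $p+1$ coordinates. Suppose that all rungs of a good vector $x''$ occur in good vectors $x$ or $x'$, both different from $x''$. Then the coordinates in which $x''$ differs from $x$ are disjoint from those in which it differs from $x'$. This would require $2p+2$ coordinates, so the family is separated.

The graph is layered and has at most $Ck$ edges for a suitable $C$. We join $\lfloor m/(Ck)\rfloor$ copies in parallel. We choose their constants $\Gamma_l$ large and generic, subject to $\sum_l\Gamma_l$ being the same in all copies, and then choose a common $\Gamma$. All rung costs are then distinct, and all copies have the same optimal value. The combined family has $\Omega(mk^p)$ members. It is separated, since each member lies in one copy. Lemma 2 completes the proof. $\square$

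For these increasing weights, Theorem 3 matches Lemma 5 in both $m$ and $k$. Taking $k=\lfloor m/C\rfloor$ gives the following result.

**Corollary 2.** *Over all acyclic digraphs with at most $m$ edges, all numberings and all non-negative weight sequences with $p$ finite runs, the worst-case number of steps of a shortest correct (min,+)-program is $\Theta(m^{p+1})$.*

## 6 Conclusions

For fixed spaced weights with $q$ descents, the exponent of dynamic programming for Univ-SPP on acyclic digraphs is $\max\{q,(q+3)/2\}$. It does not depend on the values of the weights or on how often they increase, and continuous non-decreasing operations beyond minimum and sum do not lower it. The algorithm attaining it works on all digraphs and needs no spacing. When the runs may grow, $p$ weight changes can force the exponent $p+1$ for (min,+)-programs. All our hard instances are layered, so the lower bounds also apply to the sequential definition of Univ-SPP in [16].

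Several questions remain. For $q=3$, the bounds for (min,+)-programs differ by a factor $\log m$. We have not determined the exponent for all fixed weights with short runs. For non-increasing weights with $q\ge2$ descents and growing runs, Theorem 2 and Lemma 5 only place the worst-case exponent of (min,+)-programs between $\alpha(q)$ and $q+1$. Finally, Corollary 1 shows that an algebraic algorithm beats both models for $q=2$ and small integer data. We do not know whether the same is possible for $q\ge3$.
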